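# Siamese Networks with Low-Rank Extreme Classifiers: A Capacity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme multi-label systems such as SiameseXML embed data points and labels with one shared encoder and then give every label a refinement vector. This paper determines how much precision such refinements buy when their rank is limited. Consider item-to-item recommendation with $L$ items, each related to at most $k$ others. Let $D$ be the embedding dimension, $r$ the rank of the refinement matrix, and $\delta$ the precision@$k$ lost against an ideal ranker. For large $L$ and $(r+1)^4/k\le\delta\ll 1/((r+1)\log(2r+2))$, the best worst-case guarantee obeys

$$D\cdot(r+1)\cdot\delta\;\approx\;k\log L$$

up to factors logarithmic in $k$. The loss of a purely Siamese model thus decays as $1/D$, and rank-$r$ extreme classifiers divide it by $r+1$ and essentially no more. The lower bound assumes nothing about margins, norms or numerical precision. Its proof rests on a direct-sum theorem for spherical codes.

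## 1. Introduction

**Overview**: In product-to-product recommendation, data points and labels come from the same catalogue. A *Siamese* model gives each item one vector, used both as a query and as a label. An *extreme classifier* stores a separate vector for each label. SiameseXML (Dahiya et al., 2021) combines the two: the classifier of a label is its Siamese embedding plus a learnt refinement. Its experiments show that refinements improve precision, and that at 100 million labels they no longer fit on one GPU. This raises the question of how much each stored number per label is worth.

**Beyond Label Self Proximity**: The analysis of SiameseXML postulates that each label scores nearly maximally on its own text. It deduces that dropping the refinements changes the likelihood only slightly. This does not control rankings. Lemma 1 below gives perfect models of dimension $2k+2$ whose classifiers are arbitrarily close to their label embeddings, while Theorem 2 shows that Siamese models can need far more dimensions. This paper therefore measures refinements by their *rank*, which is the count of numbers stored per label.

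**Contributions**: This paper **a)** constructs, for every symmetric relevance relation, a model with rank-$r$ refinements that loses at most $\delta$ precision in about $k\log L/((r+1)\delta)$ dimensions; **b)** proves that this is optimal up to logarithmic factors in the range stated above, even when precision is only required on average; and **c)** proves that nearly non-interfering spherical codes cannot share dimensions, which yields the sharp dependence on $r$.

## 2. Related Works

**Untied Embeddings**: With unrelated query and label vectors, $2k+1$ dimensions represent any relation with $k$ relevant labels per query (Alon et al., 1985). Weller et al. (2025) study dimension as a limit on retrieval. Bangachev et al. (2026) show that $\Theta(k\log(L/k))$ dimensions are necessary and sufficient to retrieve all $k$-sets with a margin of optimal order. These results do not model weight tying. Gupta et al. (2024) compare dual encoders and extreme classifiers empirically.

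**Tied Embeddings**: The closest earlier result is due to Frankl & Maehara (1988), who represent any graph of maximum degree $k$ exactly in $O(k^2\log L)$ dimensions. This is the case $r=\delta=0$ of the upper bound below. Published lower bounds include $\Omega(\log L)$ for expanders (see Altschuler & Tikhomirov, 2025) and $\Omega(k)$ for ordinal embeddings of $k$ nearest neighbours (Chatziafratis & Indyk, 2023). Complete bipartite graphs are a classical obstruction (see Bilu & Linial, 2005) and are the building block of the hard instance here. The bounds just listed concern exact representation without refinements.

**Techniques**: The upper bound uses the matrix discrepancy theorem of Kyng et al. (2020) and the graph partition of Lovász (1966). The direct-sum theorem extends the tensor-power method of Welch (1974) and Alon (2003). The choice of coordinates in Lemma 6 is an indefinite analogue of conformal centring (Miller et al., 1997) and of the transform of Forster (2002). Lemma 5 adapts mutual-information generalization bounds (Russo & Zou, 2016; Xu & Raginsky, 2017).

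## 3. The Hybrid Framework

**Notation**: Logarithms are natural and $|\cdot|$ is the Euclidean norm. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A *relevance graph* is an undirected graph on $[L]$ of maximum degree at most $k<L$. The neighbours $\mathcal P_u$ of item $u$ are its relevant labels.

**Models**: A *$(D,r)$-model* consists of unit vectors $x_u\in\mathbb R^D$ and refinements $\eta_v\in\mathbb R^D$ spanning a space of dimension at most $r$. As in SiameseXML, the scores are

$$S(u,v)=\langle x_u,w_v\rangle,\qquad w_v=\frac{x_v+\eta_v}{|x_v+\eta_v|}.$$

The case $r=0$ is a purely Siamese model. The vectors are otherwise unrestricted, so lower bounds apply to every encoder architecture.

**Definitions**: Let $\mathrm{Top}_u$ be the $k$ highest-scoring labels $v\ne u$, with ties broken by index. The *regret* of a model is

$$\frac1{kL}\sum_u|\mathcal P_u\setminus\mathrm{Top}_u|.$$

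This is the precision@$k$ of an ideal ranker minus that of the model. Let $D^*(L,k,r,\delta)$ be the least $D$ such that every relevance graph has a $(D,r)$-model of regret at most $\delta$.

**Lemma 1** (Alon et al., 1985)**.** *Every relevance graph has unit vectors $\phi_u,\phi'_v\in\mathbb R^{2k+1}$ such that $\langle\phi_u,\phi'_v\rangle$ is positive for $v\in\mathcal P_u$ and negative otherwise.*

Indeed, normalize $(1,v,\dots,v^{2k})$ and the coefficient vector of $v\mapsto\frac12-\prod_{l\in\mathcal P_u}(v-l)^2$. Now take $x_u=(\sqrt{1-\epsilon},\sqrt\epsilon\,\phi_u)$ and $w_v=(\sqrt{1-\epsilon},\sqrt\epsilon\,\phi'_v)$. This full-rank model has zero regret and $\langle x_u,w_u\rangle\ge1-2\epsilon$, for any $\epsilon\in(0,1)$.

## 4. Capacity Bounds

Write $R=r+1$ throughout.

**Theorem 2.** *There are absolute constants $C,c>0$ for which the following hold.*

*(Part I) If $R\le k$, then*

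$$D^*(L,k,r,\delta)\le C\left(\frac{k^2\log L}{R(\delta k+1)}+Rk\right).$$

*The model misses at most $\delta k$ relevant labels of every item. If $\delta\ge1/R$, the first term can be omitted.*

*(Part II) If $\log L\ge k^8$ and $R(\delta k+R^4)\log(2R)\le ck$, then*

$$D^*(L,k,r,\delta)\ge\frac{c}{\log k\,\log^4(2R)}\cdot\frac{k^2\log L}{R(\delta k+R^4)}.$$

*Part II holds even for scores $S(u,v)=c_v(\langle x_u,x_v\rangle+B_{uv})$ with arbitrary $x_u\in\mathbb R^D$, arbitrary $c_v>0$, and any matrix $B$ of rank at most $r$.*

**Consequences**: Under the hypotheses of Part II and for $\delta k\ge R^4$, the two parts give $D^*\approx k\log L/(R\delta)$. Multiplying the dimension by some factor is thus worth as much as multiplying $R$ by that factor. Regret $1/R$ is available in a dimension independent of $L$, whereas regret smaller by a factor $O(\log 2R)$ already needs about $k\log L$ dimensions. For fixed $r$, the bounds agree within $O(\log k)$ all the way down to $\delta=0$.

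Part I splits the items into $R$ classes and gives each class its own coordinates. The next result rules out any substantial saving from sharing them. It assumes only upper bounds on inner products.

**Theorem 3** (Direct sum for spherical codes)**.** *Let $M,q\ge1$ be integers and $1\le\Lambda\le\Lambda'$. Let $\mathcal D_1,\dots,\mathcal D_M$ be distributions on $\{x\in\mathbb R^D:\Lambda\le|x|^2\le\Lambda'\}$. Let $\nu_{ij}\ge0$ satisfy $\sum_{i,j}\nu_{ij}\le\beta M$. Suppose that for all $i,j$ and independent $x\sim\mathcal D_i$, $x'\sim\mathcal D_j$,*

$$\mathbb P[\langle x,x'\rangle>\nu_{ij}]\le(eM\Lambda')^{-4q}.$$

*Then $D\ge qM(e^{-8\beta-10}\Lambda^2-1)$.*

**The 4 Steps**: The hard instance for Part II superposes many randomly placed blow-ups of an expander.

**Step I** (*Decomposition*): The symmetrized scores are written, up to a negligible term, as the Gram matrix of vectors $y_u$ minus a bounded, essentially nonnegative threshold kernel.

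**Step II** (*Threshold Mass*): The rank constraint forces this kernel to have mean $\rho=\Omega(1/R)$.

**Step III** (*Short Vectors*): If $D$ is small, Theorem 3 forces most $y_u$ to be short.

**Step IV** (*Expansion*): Short vectors cannot rank relevant labels above the other items of the same blown-up vertex, wherever the model chooses to make its errors.

**Scope**: These are worst-case statements about representation, not about training. The condition on $L$ is not optimized, and the construction for $r\ge1$ uses very small margins. The bounds can differ by a further factor $R^4$ when $\delta k<R^4$. Part II does not cover ranks above roughly $k^{1/5}$. All proofs are in the supplementary material below.

# Supplementary Material

## A. Proof of Theorem 2, Part I

Choose a colouring $\chi:[L]\to[R]$ with the fewest monochromatic edges. Every item has at most $k'=k/R$ neighbours of its own colour, since otherwise recolouring it would reduce their number.

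**Within a colour**: We find $\tau>0$, unit vectors $f_u$, and a set of *kept* monochromatic edges with two properties. Each item loses at most $\delta k$ edges. For distinct $u,v$ of the same colour, $\langle f_u,f_v\rangle>\tau$ on kept edges and $\langle f_u,f_v\rangle<\tau$ otherwise.

If $\delta\ge1/R$, keep nothing and take $f_u=1\in\mathbb R$ and $\tau=2$.

Otherwise put $m=\max\{\delta k,1\}\le k'$ and $p=m/(100k')$. Kyng et al. (2020) prove that for independent, centred, finitely supported scalars $\xi_e$ and any vectors $a_e$, some outcome satisfies

$$\Big\|\sum_e\xi_ea_ea_e^\top\Big\|\le4\Big\|\sum_e\mathrm{Var}(\xi_e)(a_ea_e^\top)^2\Big\|^{1/2}.$$

For each monochromatic edge $e$, let $a_e\in\mathbb R^L$ be the indicator of its endpoints. Let $\xi_e=1-1/p$ with probability $p$ and $\xi_e=1$ otherwise. The variance is at most $1/p$ and $\|\sum_e(a_ea_e^\top)^2\|\le4k'$. Hence some outcome has norm at most $\lambda=8\sqrt{k'/p}$. Keep the edges with $\xi_e=1$.

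If $u$ loses $n_u$ edges, the $u$-th diagonal entry gives $n_u/p\le k'+\lambda$. So $n_u\le0.01m+0.8\sqrt m<m$, and therefore $n_u\le\delta k$.

The off-diagonal part $E$ of the sum has norm at most $2\lambda$. Thus $I+E/(2\lambda)$ is the Gram matrix of unit vectors, with entries $1/(2\lambda)$ on kept edges and nonpositive entries on all other pairs. Set $\tau=1/(4\lambda)$. The Johnson–Lindenstrauss lemma gives the required $f_u$ in dimension $O(\lambda^2\log L)=O(k'^2\log L/m)$.

**Across colours**: Give each colour two blocks of coordinates. An item $u$ of colour $i$ places

- $f_u$ in the first block of colour $i$,
- $\epsilon\phi_u$ in the second block of colour $i$,
- $\epsilon^2\phi'_u$ in the second block of every colour greater than $i$,

and zeros elsewhere. Normalize the result to get $x'_u$. If $\chi(u)>\chi(v)$, the inner product before normalization is $\epsilon^3\langle\phi_u,\phi'_v\rangle+O(R\epsilon^4)$. So for small $\epsilon$,

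$$\langle x'_u,x'_v\rangle-\tau\,\mathbb I\{\chi(u)=\chi(v)\}\tag{1}$$

is positive on kept edges and bichromatic edges, and negative on all other pairs $u\neq v$.

**Refinements**: For $r=0$ take $x_u=x'_u$. For $r\ge1$, take unit vectors $\sigma_1,\dots,\sigma_R\in\mathbb R^r$ with pairwise inner products $-1/r$. Choose $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$ and $\alpha^2(1+1/r)=\beta^2\tau$, and put

$$x_u=(\alpha\sigma_{\chi(u)},\beta x'_u),\qquad\eta_v=(-2\alpha\sigma_{\chi(v)},0).$$

Then $|x_v+\eta_v|=1$, and $S(u,v)$ equals $\beta^2$ times (1) plus a constant. Every kept or bichromatic edge is therefore retrieved from both ends. Adding the block dimensions gives the bound. ∎

## B. Proof of Theorem 3

Equip polynomials with the inner product $\langle P,Q\rangle=(P(\partial)Q)(0)$. We use three standard facts, for homogeneous $P$ and $Q$.

1. The inner product of two products of equally many linear forms is the permanent of the matrix of their pairwise inner products.
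2. $|\langle x,\cdot\rangle P|^2\le(\deg P+1)|x|^2|P|^2$.
3. $|PQ|\ge|P||Q|$. This is Bombieri's inequality (Beauzamy et al., 1990).

Draw $x_i,x'_i\sim\mathcal D_i$, all independently, and put $A_{ij}=\langle x_i,x'_j\rangle$. For $I\subseteq[M]$ define

$$\psi_I=\prod_{i\in I}\frac{\langle x_i,\cdot\rangle^q}{\sqrt{q!}},\qquad F(I)=|\mathbb E\,\psi_I\otimes\psi_I|^2=\mathbb E\langle\psi_I,\psi'_I\rangle^2,$$

where $\psi'_I$ is built from the $x'_i$.

**Lower bound**: By fact 3, $|\psi_{[M]}|^2\ge\Lambda^{qM}$. Forms of degree $qM$ span a space of dimension at most $(e(1+D/(qM)))^{qM}$. Cauchy–Schwarz applied to the eigenvalues of $\mathbb E\,\psi_{[M]}\otimes\psi_{[M]}$ gives

$$F([M])\ge\left(\frac{\Lambda^2}{e(1+D/(qM))}\right)^{qM}.\tag{2}$$

**Upper bound**: Let $I$ maximize $F$. Let $\mathbb P^*$ be the law tilted by the density $\langle\psi_I,\psi'_I\rangle^2/F(I)$. All sums below run over $i,j\in I$.

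By fact 2, multiplication by $\langle x_i,\cdot\rangle^q/\sqrt{q!}$ has squared norm at most $(qM\Lambda')^q/q!\le(eM\Lambda')^q$ in the relevant degrees. Hence

$$\mathbb E[\langle\psi_I,\psi'_I\rangle^2\mid x_i,x'_j]\le(eM\Lambda')^{2q}\sqrt{F(I\setminus i)F(I\setminus j)}\le(eM\Lambda')^{2q}F(I).$$

So $\mathbb P^*[A_{ij}>\nu_{ij}]\le(eM\Lambda')^{-2q}$, which gives $\mathbb E^*\sum(A_{ij})_+\le\beta M+1$. Moreover,

$$\mathbb E^*\sum A_{ij}=\frac{\big|\mathbb E\,(\sum_{i}x_i)\otimes\psi_I\otimes\psi_I\big|^2}{F(I)}\ge0.$$

Therefore $\mathbb E^*\sum|A_{ij}|\le2(\beta+1)M$. The event $\sum|A_{ij}|\le4(\beta+1)M$ thus has $\mathbb P^*$-probability at least $1/2$.

In the permanent of fact 1, each assignment of indices $j\in I$ to the rows arises from at most $(q!)^{|I|}$ permutations. So

$$|\langle\psi_I,\psi'_I\rangle|\le\prod_i\Big(\sum_j|A_{ij}|\Big)^q\le\exp\Big(q\sum|A_{ij}|\Big).$$

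It follows that $F([M])\le F(I)\le2e^{8(\beta+1)qM}$. Comparing with (2) proves the theorem. ∎

## C. The Hard Instance

**Parameters**: Set $\kappa=10^{-3}$ and

$$\gamma=k^{-2},\quad\zeta=\frac1{10^5\log(30R)},\quad t=\lceil\sqrt{\delta k}\rceil+R^2,\quad T=\lceil A/\zeta\rceil\,t,\quad s=\Big\lfloor\frac k{3T}\Big\rfloor.$$

Here $A$ is a large absolute constant, and the constant $c$ of Theorem 2 is chosen small after $A$. Since $t^2\le8(\delta k+R^4)$, the hypothesis of Part II gives $tR/s=O(Ac)$ and $T/s=O(A^2c)$. We may therefore assume that

$$T\le s,\qquad t\le\frac{\kappa^2s}{10R},\tag{3}$$

and that $k$ and $s/R$ exceed any fixed constant.

**Construction**: For every $g=6\cdot2^j$ there is a bipartite 3-regular graph on $g$ vertices with second eigenvalue at most $2\sqrt2$ (Marcus et al., 2015). Take such a *base graph* with $n=gs\in[L/2,L]$. Items outside $[n]$ are isolated.

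Let $\pi=(\pi_1,\dots,\pi_T)$ be independent uniform bijections $[g]\times[s]\to[n]$, called *layers*. Each layer divides $[n]$ into *groups* $G_1,\dots,G_g$ of size $s$. Join two items if their groups are adjacent in some layer. Add a fixed $(k-3sT)$-regular filler graph on $[n]$. The result is a relevance graph.

A *piece* is a layer together with a base edge. It carries an ordered tuple of $2s$ items. For a vector-valued $f$ and a set $C$ of items, write $f(C)=\frac1s\sum_{u\in C}f_u$.

**Lemma 4.** *Let $\bar f$ be the mean of $f$ over $[n]$. Averaging over layers and groups,*

$$\mathbb E_\pi\sup_{f:\,|f_u|\le1}\operatorname{avg}|f(G_i)-\bar f|^2\le8/T.$$

*Proof.* Fix $f\in\{\pm1\}^n$. Its values along one layer are i.i.d. signs of mean $\bar f$ conditioned on their sum. The conditioning event has probability at least $1/(n+1)$. Without it, each $\sqrt s(f(G_i)-\bar f)$ is 1-subgaussian. Hence

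$$\mathbb E\exp\Big(\frac s4\sum_i(f(G_i)-\bar f)^2\Big)\le(n+1)2^{g/2}.$$

Multiply over layers, sum over the $2^n$ choices of $f$, and apply Jensen's inequality. The expected supremum over signs is at most

$$\frac{4\log2}T+\frac{4\log(n+1)}n+\frac{2\log2}s\le\frac5T.$$

By the little Grothendieck inequality, replacing signs by vectors in the unit ball increases the maximum of a positive semidefinite form by a factor of at most $\pi/2$. ∎

Let $\mathcal Y_0$ be the set of symmetric $2s\times2s$ matrices over $\{0,\pm1\}$ with zero diagonal and at most $t$ nonzero entries per row. Let $\mathcal Y$ consist of these matrices and the off-diagonal parts of $Y^2/t$ for $Y\in\mathcal Y_0$. Every $Y\in\mathcal Y$ has entries in $[-1,1]$ and absolute row sums at most $t$. Also $\log|\mathcal Y|\le3st\log k$.

**Lemma 5.** *Let vectors $b_u$ with $|b_u|\le1$ depend arbitrarily on $\pi$. Suppose that, for every $\pi$, at most a fraction $2e^{-k^2}$ of the pairs in $[n]^2$ have $|\langle b_u,b_v\rangle|>1/s$. Call a piece* bad *if, summing over its items, $\sum Y_{uv}\langle b_u,b_v\rangle\ge\kappa s$ for some $Y\in\mathcal Y$. Then the expected fraction of bad pieces is $O(t/T)$.*

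*Proof.* Let $d=T^2\lceil\log k\rceil$ and $W_u=\Gamma b_u+\xi_u\in\mathbb R^d$, where the matrix $\Gamma$ and the vectors $\xi_u$ have independent standard Gaussian entries. Each coordinate of $W$ has variance at most 2, so $I(W;\pi)\le nd/2$. For a tuple of $2s$ items, let $\mathcal E$ be the event

$$\max_{Y\in\mathcal Y}\frac1d\sum Y_{uv}\langle W_u,W_v\rangle\ge\kappa s.$$

*Bad pieces.* A centred Gaussian quadratic form $Z$ has $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By Hölder's inequality this implies $\mathbb P[Z\ge0]\ge1/60$. So, given $\pi$, a bad piece satisfies $\mathcal E$ with probability at least $1/60$.

*Independent tuples.* Draw a uniform tuple from $[n]^{2s}$ independently of everything else. Except with probability $4s^2(2e^{-k^2}+1/n)$, its items are distinct and their pairwise inner products are at most $1/s$ in absolute value. Condition on $\pi$ and such a tuple.

On the tuple, the $d$ coordinates of $W$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le4$. The matrix $H=\Sigma^{1/2}Y\Sigma^{1/2}$ satisfies

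$$\operatorname{tr}H\le2t\le\kappa s/2,\qquad\|H\|\le4t,\qquad\|H\|_F^2\le32st.$$

For a standard Gaussian $\xi$ and $0\le\theta\le1/(4\|H\|)$, we have $\log\mathbb Ee^{\theta\xi^\top H\xi}\le\theta\operatorname{tr}H+2\theta^2\|H\|_F^2$. Taking $\theta=\kappa/(256t)$ bounds the probability for one $Y$ by $e^{-2E_0}$, where

$$E_0=\frac{\kappa^2sd}{2048\,t}.$$

For large $A$ and $k$ we have $\log|\mathcal Y|\le E_0\le k^2/2$. An independent tuple therefore satisfies $\mathcal E$ with probability at most $e^{-E_0/2}$.

*Comparison.* For the tuple $\tau$ of a piece, the KL divergence of $(W,\tau)$ from the independent law is $2s\log n-\mathrm{Ent}(\tau\mid W)$, where $\mathrm{Ent}$ is Shannon entropy. The base graph is a union of three perfect matchings. The $Tn/(2s)$ pieces over one matching determine $\pi$, and

$$\mathrm{Ent}(\pi\mid W)\ge T(n\log n-n)-nd/2.$$

By subadditivity, the average divergence is at most $2s+sd/T$. By data processing, the average probability of $\mathcal E$ over pieces is at most

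$$\frac{2s+sd/T+\log2}{E_0/2}=O(t/T).$$

Multiplying by 60 finishes the proof. ∎

## D. The Geometry of a Low-Dimensional Model

Let

$$D_0=\frac{k^2\log L}{R(\delta k+R^4)\log k\,\log^4(2R)}.$$

Fix any model of the general form in Part II with $D\le cD_0$. Call two distinct items *mutual* if each retrieves the other, *linked* if at least one does, and *unlinked* otherwise. At most $3kL$ ordered pairs are equal or linked.

We apply Theorem 3 with $q=\lfloor\log L/(24\log k)\rfloor$, $M\le k$ and $\Lambda'=k$. Each distribution will be uniform over at least $L^{0.8}$ items. A random pair is then equal or linked with probability at most $L^{-1/2}\le(eMk)^{-4q}$, so the bounds $\nu_{ij}$ need only hold on unlinked pairs.

**Lemma 6** (Decomposition)**.** *There is a set $U\subseteq[n]$ with $|U|\ge n-L^{0.97}$, partitioned into cells of size at least $L^{0.9}$. There are also vectors $\omega_u\in\mathbb R^{2R}$ and $p_u,y_u\in\mathbb R^{D+2R}$, with every $p_u$ orthogonal to every $y_v$. Writing $m_u$ for the mean of $y$ over the cell of $u$, the following hold.*

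*(a) $X(u,v)=\langle y_u,y_v\rangle+\langle p_u,p_v\rangle-\langle\omega_u,\omega_v\rangle$ is positive on mutual pairs and negative on unlinked pairs.*

*(b) $|\omega_u|=1$ and $|p_u|^2+|y_u|^2\le k$. On each cell, $(p_u,\omega_u)$ has diameter at most $\gamma$.*

*(c) $\frac1n\sum_Um_um_u^\top\preceq\frac1n\sum_Uy_uy_u^\top\preceq\gamma^2I$, and $\|\frac1n\sum_U(p_u+m_u)\omega_u^\top\|_*\le1/k$.*

*(d) For every unit vector $\mathbf e$, at most a fraction $2e^{-k^2}$ of each cell has $|\langle\mathbf e,y_u-m_u\rangle|>5\gamma$.*

*Proof. Symmetrization.* Subtracting $\epsilon v$ from $S(u,v)$, for small $\epsilon$, removes ties and preserves the lists. Choose a cutoff $\theta_u$ that strictly separates retrieved labels from the rest. The matrix $Q_0(u,v)=(S(u,v)-\epsilon v-\theta_u)/c_v$ is the Gram matrix of the $x_u$ plus a matrix of rank at most $r+2\le2R$. Symmetrizing a rank-one matrix gives a difference of two squares. Hence $Q=Q_0+Q_0^\top$ has a representation

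$$Q(u,v)=\langle a_u,a_v\rangle-\langle h_u,h_v\rangle,\qquad a_u\in\mathbb R^{D+2R},\ h_u\in\mathbb R^{2R}.$$

It is positive on mutual pairs and negative on unlinked pairs. Perturbing $\theta_u$ ensures $Q(u,u)\ne0$.

In any such representation, fewer than $L^{0.9}$ items have $|a_u|^2>k|h_u|^2$. Indeed, their vectors $\sqrt k\,a_u/|a_u|$ have inner products below 1 on unlinked pairs. If there were more of them, Theorem 3 with $M=1$ would give $D+2R=\Omega(k^2\log L/\log k)$, which is false for small $c$. Call the other items *regular*.

*Choice of coordinates.* Among these representations, consider

$$\Phi=\frac1n\sum_{u\in[n]}\log\big(|h_u|^2+k^{-3}|a_u|^2\big).$$

It is bounded below, since $|a_u|^2+|h_u|^2\ge|Q(u,u)|$. For unit vectors $\mathbf e,\mathbf f$, a hyperbolic rotation of the coordinates $\langle a_u,\mathbf e\rangle,\langle h_u,\mathbf f\rangle$ preserves $Q$. The derivative of $\Phi$ along it is $2(1+k^{-3})\,\mathbf e^\top Z\mathbf f$, where

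$$Z=\frac1n\sum_u\frac{a_uh_u^\top}{|h_u|^2+k^{-3}|a_u|^2}.$$

The second derivative is $O(k^3)$ in absolute value everywhere. So taking $\Phi$ close enough to its infimum gives $\|Z\|_*\le\gamma$.

For regular $u$ we have $h_u\neq0$. Put $z_u=a_u/|h_u|$ and $\omega_u=h_u/|h_u|$. The summand of $Z$ is then within $k^{-3/2}$ of $z_u\omega_u^\top$. Every other summand has nuclear norm at most $k^{3/2}$. Summing over regular items,

$$\Big\|\frac1n\sum z_u\omega_u^\top\Big\|_*=O(k^{-3/2}).\tag{4}$$

*Cells.* Let $p_u$ be the projection of $z_u$ onto the eigenspaces of $\frac1n\sum z_uz_u^\top$ with eigenvalue above $\gamma^2$, and let $y_u=z_u-p_u$. The projection has rank at most $k^5$. Split the regular items into at most $e^{k^6}$ classes on which $(p_u,\omega_u)$ has diameter at most $\gamma$.

While a class has at least $L^{0.95}$ unused items, extract a cell from them as follows. Start with all of them and an empty list of directions. Suppose some unit $\mathbf e$, orthogonal to the list, has $\langle\mathbf e,y_u\rangle>\gamma$ on a fraction at least $e^{-k^2}$ of the current set. Keep only those items. Among them, keep those for which $\langle\mathbf e,y_u\rangle$ lies in the most popular interval of length $k^{-5}$. Append $\mathbf e$ to the list and repeat.

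Since $|y_u|^2\le k$, this stops within $k^5$ steps. The final set has at least $L^{0.95}e^{-2k^7}\ge L^{0.9}$ items and becomes a cell. Its projection onto the listed directions has diameter at most $\gamma$. By the stopping rule, for any unit $\mathbf e$, the value $\langle\mathbf e,y_u\rangle$ is within $2\gamma$ of a constant outside a fraction $2e^{-k^2}$ of the cell. Its mean is within $3\gamma$ of that constant, which proves (d).

At most $e^{k^6}L^{0.95}+L^{0.9}\le L^{0.97}$ items are left over. Parts (a) and (b) and the first claim of (c) hold by construction. On each cell, $y_u-m_u$ sums to zero and $\omega_u$ varies by at most $\gamma$. Restricting (4) to $U$ and replacing $z_u$ by $p_u+m_u$ therefore changes it by $O(\sqrt k\gamma)$. This completes (c). ∎

**The threshold kernel**: Put $\mu_u=(\omega_u,p_u,m_u)$ and

$$N(u,v)=\langle\omega_u,\omega_v\rangle-\langle p_u,p_v\rangle-\langle m_u,m_v\rangle=\mu_u^\top J\mu_v,$$

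where $J$ is a diagonal sign matrix. Then

$$X(u,v)=\langle y_u,y_v\rangle-\langle m_u,m_v\rangle-N(u,v).\tag{5}$$

The mean of $X$ over any two cells is at most $(k+1)\cdot3kL/L^{1.8}\le\gamma$. For a cell paired with itself, this gives $|p_u|^2+|m_u|^2\le1+O(\gamma)$, so $|\mu_u|^2\le3$. For the cells of any $u,v\in U$, the mean equals $-N(u,v)+O(\gamma)$. Hence

$$-O(\gamma)\le N(u,v)\le3.\tag{6}$$

**Lemma 7** (Threshold mass)**.** *There is $V\subseteq U$ such that $\rho=n^{-2}\sum_{u,v\in V}N(u,v)$ is at least $1/(10R)$, and*

$$n^{-2}\sum_{u\in B,\,v\in V}N(u,v)\le\rho/1000\quad\text{for all }B\subseteq V\text{ with }|B|\le\zeta n.\tag{7}$$

*Proof.* First take any $V\subseteq U$ with $|V|\ge0.9n$. Let $\Omega$ and $P$ have rows $\omega_u/\sqrt n$ and $(p_u+m_u)/\sqrt n$ for $u\in V$. Then $\|\Omega\|_F^2\ge0.9$, and $\|P^\top\Omega\|_*\le0.11$ by Lemma 6(c). The matrix $\mathbf N=\Omega\Omega^\top-PP^\top$ has entries $N(u,v)/n$.

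For positive semidefinite $E,F$, the Powers–Størmer inequality states that $\|E-F\|_*\ge\|\sqrt E-\sqrt F\|_F^2$. So the positive eigenvalues of $\mathbf N$ sum to

$$\tfrac12(\|\mathbf N\|_*+\operatorname{tr}\mathbf N)\ge\|\Omega\|_F^2-\|P^\top\Omega\|_*\ge0.79.$$

There are at most $2R$ of them, so $\|\mathbf N\|_F^2\ge0.31/R$. By (6), $\|\mathbf N\|_F^2\le3\rho+O(\gamma)$. Thus $\rho\ge1/(10R)$.

Now start from $V=U$ and repeatedly delete a set $B$ that violates (7). By (6), each deletion multiplies $\rho$ by at most $0.9995$ while $|V|\ge0.9n$. After $\lfloor2000\log(30R)\rfloor+1$ deletions we would have $|V|\ge0.9n$ and $\rho<1/(10R)$. So the process stops earlier. ∎

**Lemma 8** (Short vectors)**.** *At most $\zeta n/4$ items of $V$ have $|y_u|^2>\Lambda$, where $\Lambda=\kappa\rho s$.*

*Proof.* Call these items *long*, and suppose there are more of them. Discard the cells with fewer than $L^{0.8}$ long items. At least $\zeta n/5$ long items remain. Draw $u_1,\dots,u_M$ independently and uniformly from them, where $M=\lceil\zeta^2/\rho\rceil$. Let $\mathcal D_i$ be the law of $y_u$ for a uniform long item $u$ in the cell of $u_i$.

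By (5), unlinked pairs obey the bounds

$$\nu_{ij}=|N(u_i,u_j)|+|\langle m_{u_i},m_{u_j}\rangle|+O(\gamma).$$

We have $\nu_{ii}\le3$. For $i\ne j$, (6) and Lemma 6(c) give $\mathbb E\nu_{ij}\le25(\rho+O(\gamma))/\zeta^2\le26\rho/\zeta^2$. So some draw has $\sum\nu_{ij}\le30M$.

Since $\Lambda$ exceeds any fixed constant, Theorem 3 yields

$$D+2R=\Omega(qM\Lambda^2)=\Omega\Big(\frac{\zeta^2\rho s^2\log L}{\log k}\Big)=\Omega(D_0/A^2).$$

For small $c$ this contradicts $D\le cD_0$. ∎

## E. Proof of Theorem 2, Part II

Suppose that for every $\pi$ the graph of Section C has a model with $D\le cD_0$ and regret at most $\delta$. Apply Section D to each of these models, and set $\mu_u=0$ and $m_u=0$ outside $V$.

Put $b_u=(y_u-m_u)/\sqrt{\rho s}$ for the items of $V$ that are not long, and $b_u=0$ for all others. Then $|b_u|\le1$. By Lemma 6(d), these vectors satisfy the hypothesis of Lemma 5.

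**Counting errors**: In a given layer, call a pair *faulty* if it lies in one group and is linked, or lies in adjacent groups and is not mutual.

Say that a pair *occurs* in a layer if it lies in one group or in adjacent groups. It occurs in the filler if it is an edge there. Let $K=\sum\binom j2$, summed over pairs, where $j$ is the number of occurrences of the pair. A pair occurs in each layer independently with probability $(4s-1)/(n-1)$, so $\mathbb EK=O(k^2)$. Also $\sum_{u\in[n]}(k-|\mathcal P_u|)\le2K$.

There are at most $\delta kL$ non-mutual edges. Within $[n]$ there are at most $\delta kL+2K$ linked non-edges. Any other faulty pair occurs at least twice. So the number of faulty pairs, summed over layers, is at most $2\delta kL+4K$.

In a random layer, the expected fraction of items lying in more than $t$ faulty pairs is therefore

$$O\Big(\frac{\delta k+1}{tT}\Big)=O(t/T)=O(\zeta/A).$$

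By Lemma 5, the same bound holds for the expected fraction of items lying in a bad piece.

**Choosing a layer**: In a given layer, let $B$ consist of the items of $V$ that are long, lie in more than $t$ faulty pairs, or lie in a bad piece. Apply Lemma 4 to $\mu$ and to $mm^\top$, recalling that $T\ge AR^2$ and $\rho\ge1/(10R)$. For large $A$, Markov's inequality and Lemma 8 give a choice of $\pi$ and a layer with

$$|B|\le\zeta n,\qquad\operatorname{avg}_i|\mu(G_i)-\bar\mu|\le\kappa\rho,\qquad\operatorname{avg}_i\big\|(mm^\top)(G_i)-\overline{mm^\top}\big\|_F\le\kappa\rho.\tag{8}$$

Fix this layer. Let $C_i=(G_i\cap V)\setminus B$ and $B_i=G_i\cap B$. For sets of items, write $X(C,C')=s^{-2}\sum_{u\in C,v\in C'}X(u,v)$ and $N(C,C')=\mu(C)^\top J\mu(C')$.

**Faulty pairs contribute little**: Consider a piece $ij$ that is not bad. Let $Y\in\mathcal Y_0$ carry the sign of $X$ on the faulty pairs inside $C_i\cup C_j$. On these items,

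$$X(u,v)=-N(u,v)+\rho s\langle b_u,b_v\rangle+\sqrt{\rho s}\,\big(\langle m_u,b_v\rangle+\langle b_u,m_v\rangle\big).$$

The off-diagonal part of $Y^2/t$ lies in $\mathcal Y$, so

$$\sum_u\Big|\sum_vY_{uv}b_v\Big|^2\le2st+t\kappa s\le3st.$$

By (3) we have $t\le\kappa^2\rho s$. Cauchy–Schwarz now gives, summing over ordered pairs,

$$\sum_{\text{faulty}}|X(u,v)|\le6st+\kappa\rho s^2+6s\sqrt{\rho st}\le8\kappa\rho s^2.$$

Pairs that are not faulty have $X>0$ across the two groups and $X<0$ within a group. Also $X(u,u)\le2\Lambda$. Hence, for every base edge $ij$,

$$X(C_i,C_j)\ge-8\kappa\rho,\qquad X(C_i,C_i)\le10\kappa\rho.\tag{9}$$

For bad pieces (9) is trivial, because both sets are empty.

**Thresholds are nearly unchanged**: Below, $\operatorname{avg}_{i\sim j}$ averages over oriented base edges. In the next display, the average may be taken over these or over $i=j$. By (6), (7) and (8),

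$$(0.999-2\kappa)\rho\le\operatorname{avg}N(C_i,G_j)\le(1+2\kappa)\rho+O(\gamma),\qquad\operatorname{avg}N(G_i,B_j)\le(0.001+2\kappa)\rho.$$

By (6),

$$N(C_i,G_j)-N(G_i,B_j)-O(\gamma)\le N(C_i,C_j)\le N(C_i,G_j)+O(\gamma).$$

Therefore

$$\operatorname{avg}_{i\sim j}N(C_i,C_j)\ge(0.998-5\kappa)\rho,\qquad\operatorname{avg}_iN(C_i,C_i)\le(1+3\kappa)\rho.\tag{10}$$

By Cauchy–Schwarz, $|m(C_i)|^2\le\|(mm^\top)(G_i)\|$. So (8) and Lemma 6(c) give $\operatorname{avg}_i|m(C_i)|^2\le2\kappa\rho$.

**Expansion**: Substituting this bound, (9) and (10) into (5) gives

$$\operatorname{avg}_{i\sim j}\langle y(C_i),y(C_j)\rangle\ge0.983\rho,\qquad\operatorname{avg}_i|y(C_i)|^2\le1.015\rho.$$

Lemma 6(c) also gives $|\operatorname{avg}_iy(C_i)|\le\gamma$. The eigenvalue bound for the base graph now implies

$$0.983\rho\le\frac{2\sqrt2}3\cdot1.015\rho+\gamma^2<0.96\rho,$$

a contradiction. So for some $\pi$, no model of dimension at most $cD_0$ has regret at most $\delta$. ∎
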